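# Fair Resource Matching with Private Values: How Much Water Can a Self-Financing Market Deliver?

Claude

*Autonomous unpublished manuscript*

## Abstract

During a drought, a water market is judged by who receives water as well as by the welfare it creates. Adiga et al. showed how to meet group quotas when all values are public. We study private, independent, finitely supported values on arbitrary compatibility graphs. The market must be Bayesian incentive compatible, voluntary and unsubsidized, and our guarantees hold in expectation.

When each agent values all its units equally, we give a polynomial-time mechanism that trades a constant fraction of the maximum full-information volume. In the same setting, whenever the quotas are feasible under full information, one mechanism obtains a constant fraction of the optimal welfare and an $\Omega(1/\log N)$ fraction of every quota. Here $N$ is the number of water units. We prove that the logarithm is necessary.

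The volume and quota bounds extend to arbitrary multi-crop values if water is tied to fields and participation and budget balance are required only in expectation. With a further loss of $O(1+\log k)$, they extend to monotone value functions with at most $k$ units per agent.

## 1 Introduction

### 1.1 Background

Under prior appropriation, a drought leaves senior right holders with water and junior ones without it. Adiga et al. [1] model the resulting market by a bipartite compatibility graph whose agents assign values to units of water. A unit may be traded only if its buyer values it at least as much as its seller. They maximize welfare subject to quotas for groups of buyers, which are met in expectation. For a single seller, they also maximize buyer satisfaction in leximin order. All values are public in their work, and they leave private values open.

With private values, efficient trade generally needs a subsidy [15]. Recent work shows that half of the optimal welfare can still be kept in very general markets [7]. However, the fairness criteria of [1] count *units of water*, and a welfare guarantee says nothing about these. A few valuable trades may carry nearly all of the welfare while most farmers receive nothing. We therefore ask how much water a self-financing market can deliver, and to whom.

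### 1.2 Contributions

**Maximizing volume.** For any set of buyers, we deliver a $1/\kappa$ fraction of the largest volume that they could receive under full information. The three settings below are defined in Section 3.

| Setting | $\kappa$ | Participation and budget balance | Result |
|---|---|---|---|
| Linear values | $64$ | in every outcome | Theorem 4.1 |
| Monotone values, at most $k$ units each | $O(1+\log k)$ | in every outcome | Theorem 4.6 |
| Arbitrary values, water tied to fields | $12$ | in expectation | Theorem 4.7 |

For linear values, the mechanism runs in polynomial time and sells each unit at a price between its two values. In the other two settings, an individual unit may go to a buyer who values it less than its seller does.

**Meeting fairness constraints.** Integer quotas that are feasible under full information can be met within a factor of $O(\kappa\log N)$, however many overlapping groups there are. The same factor applies to the minimum buyer satisfaction. For linear values, we also keep a constant fraction of the optimal welfare (Corollary 5.2).

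**A matching impossibility result.** There are markets with one unit per agent in which full information satisfies every buyer with high probability, yet every self-financing mechanism leaves some buyer with expected satisfaction $O(1/\log N)$ (Theorem 5.3). Thus the price of private information for fairness is $\Theta(\log N)$ in the linear and tied settings. In these settings we also characterize how the guarantee can depend on the size of a group. For monotone values, a gap of $O(\log k)$ remains.

## 2 Related work

The welfare of [1] is called *gains from trade* in mechanism design. Deng et al. [10] obtained a constant fraction of it for one buyer and one seller, and Liu et al. [11] showed that the best fraction is $1/2$. Babaioff et al. [4] obtained a constant in matching markets, which was improved to $1/2$ in [6, 12]. Bergemann et al. [7] proved the bound $1/2$ for additive multidimensional types. None of these theorems bounds volume. Our welfare constant is weaker than theirs; we include it because it holds together with our other guarantees.

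Volume has been studied without incentive constraints for water markets [13] and double auctions [16], and for uniform-price mechanisms with an automated market maker [18]. The truthful double auctions of [14, 17] are nearly efficient in thick markets with complete compatibility. Babaioff, Feng and Manaker Morag [3] study a different fairness question, namely how one buyer and one seller share the gains. We know of no earlier constant volume guarantee for arbitrary independent distributions, even with two agents.

We borrow several ideas. Prices at geometrically spaced quantiles appear in [9, 10]. Our rounding uses alteration [5] and attenuation to exact probabilities [2]. The coupling in Lemma 4.3 is a constructive relative of the antithetic clocks of [7]. Theorem 4.7 uses the duality of [8], together with its Markov-chain interpretation and the thinning argument of [7].

## 3 Preliminaries

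**Agents and values.** Let $G(S,B,E)$ be the compatibility graph between sellers $S$ and buyers $B$. Agent $i$ owns or needs $\gamma_i\le k$ units, and $N=\sum_i\gamma_i$. The graph and the numbers $\gamma_i$ are public. The private *type* $t_i$ lists the nonnegative values of the agent's units: $v_b(1),\dots,v_b(\gamma_b)$ for a buyer, and $c_s(1),\dots,c_s(\gamma_s)$ for a seller. Types are independent across agents and have known, finitely supported distributions.

**Assignments.** A trading assignment matches units of compatible agents. Its *volume* is the number of matched pairs. Its *welfare* is the sum, over these pairs, of the buyer's value minus the seller's. As in [1], it is *valid* if (i) each of these differences is nonnegative, and (ii) each agent's matched units form a prefix of its list.

**Settings.**

- *Monotone.* Each $v_b$ is non-increasing and each $c_s$ is non-decreasing, as in [1]. An agent who trades $q$ units gains or gives up its first $q$ values.
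- *Linear.* This is the monotone setting in which all units of an agent have the same value, written $v_b$ or $c_s$.
- *Tied.* Values are arbitrary, and water serves only the unit (field) to which it is matched. An agent gains or gives up the values of its matched units. Condition (ii) is dropped.

**Mechanisms.** A mechanism maps reported types to a random assignment and payments. Utilities are quasilinear. A mechanism is *Bayesian incentive compatible* (BIC) if truthful reporting maximizes each type's expected utility when the others are truthful.

A BIC mechanism is *admissible* if each type has nonnegative expected utility and there is no expected deficit. It is *strongly admissible* if truthful agents have nonnegative utility in every outcome and all money passes directly from buyers to their sellers. Both properties are preserved by lotteries over mechanisms.

The next lemma will be used three times.

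**Lemma 3.1.** *Suppose each edge $e=(b,s)$ makes a random draw that determines a load $\xi_e\ge0$. Suppose the draws are independent given the types, and the law of each depends only on $(t_b,t_s)$. Let $\theta_i=\theta_i(t_i)>0$ satisfy $\mathbb E[\sum_{e\ni i}\xi_e\mid t_i]\le\theta_i/4$. Call $e$* light *if, at each endpoint $i$, the other edges have total load less than $\theta_i$. Then, conditional on $t_b$, $t_s$ and its own draw, $e$ is light with probability at least $1/2$.*

*Proof.* Under this conditioning, the other draws at an endpoint $i$ have the same law as they have given $t_i$ alone. By Markov's inequality, their load reaches $\theta_i$ with probability at most $1/4$. Take a union bound over the two endpoints. ∎

## 4 Maximizing volume

### 4.1 Problem Definition

For $T\subseteq B$, let $\mathrm{Vol}(T)$ be the expected maximum volume of a valid assignment that uses only buyers in $T$. Let $\mathrm{Wel}$ be the expected maximum welfare of a valid assignment.

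**Problem 1 (PrivateMaxVolume).** Given $T\subseteq B$, find an admissible mechanism that delivers as large a fraction of $\mathrm{Vol}(T)$ as possible to the buyers in $T$, in expectation.

The standard mechanisms fail even with one buyer, one seller and one unit.

- *Fixed prices.* Let $v,c\in\{0,\dots,H\}$, with $\Pr[v\ge j]=2^{-j}$ and $\Pr[c\le j]=2^{j-H}$. Any fixed price trades with probability at most $2^{-H}$, whereas $\Pr[v\ge c]=(1+H/2)2^{-H}$.
- *Take-it-or-leave-it offers.* Let $c=0$ with probability $1/H$, and $c=H$ otherwise. Let $v=2H+1$ with probability $1/H$, and $v=H+1$ otherwise. Trade is always valid, but each common type prefers an offer that only the other side's rare type accepts. Trade occurs with probability at most $2/H$.

### 4.2 Linear Values

**Theorem 4.1.** *In the linear setting, each of the following is achieved by a strongly admissible mechanism whose assignments are always valid:*

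*(a) expected volume at least $\mathrm{Vol}(T)/64$ for a given set $T\subseteq B$;*

*(b) expected welfare at least $\mathrm{Wel}/16$.*

*The running time is polynomial in $N$ and the size of the distributions.*

The idea is to run many fixed-price mechanisms on one edge, each with constant weight. They would conflict on profiles where both agents accept many prices. We avoid this by rearranging the trades without changing what either agent expects.

**Ladders.** Fix an edge $e=(b,s)$, and let
$$m_e=\min(\gamma_b,\gamma_s),\qquad X(p)=\Pr[v_b\ge p],\qquad Y(p)=\Pr[c_s\le p].$$
We suppress the dependence of $X$ and $Y$ on $e$, and use only prices with $X(p)Y(p)>0$. Prices accepted by the same types are interchangeable, so polynomially many representatives suffice.

A *ladder* is a possibly empty set of prices $p_1<\dots<p_h$ such that
$$X(p_{j+1})\le X(p_j)/2\quad\text{and}\quad Y(p_j)\le Y(p_{j+1})/2\qquad(1\le j<h).$$

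**Lemma 4.2.** *Every set $I$ of prices contains a ladder $P$ such that:*

*(a) $\Pr[c_s\le\pi\le v_b\text{ for some }\pi\in I]\le3\sum_{p\in P}X(p)Y(p)$;*

*(b) for each $\pi\in I$, some $p\in P$ has $X(\max(p,\pi))\,Y(\min(p,\pi))\ge X(\pi)Y(\pi)/2$.*

*Proof.* We select greedily, as in the Vitali covering lemma. Choose a remaining price $p$ that maximizes $X(p)Y(p)$. Delete $p$ and every $\pi$ for which $\{p,\pi\}$ is not a ladder, and repeat. The chosen prices form a ladder.

Suppose $p$ deletes $\pi>p$. Then $Y(\pi)<2Y(p)$ or $X(\pi)>X(p)/2$. By the choice of $p$, the second inequality implies the first, so $Y(\pi)<2Y(p)$ in both cases. Symmetrically, if $p$ deletes $\pi<p$, then $X(\pi)<2X(p)$. This proves (b).

It also shows that the events $\{c_s\le\pi\le v_b\}$, over the prices $\pi\ge p$ deleted by $p$, have a union of probability at most $2X(p)Y(p)$. The same holds for $\pi\le p$. Both unions contain the event for $p$ itself, so together they have probability at most $3X(p)Y(p)$. This proves (a). ∎

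**Lemma 4.3.** *For every ladder there are functions $d_j(v,c)\ge0$, vanishing unless $c\le p_j\le v$, such that $\sum_jd_j(v,c)\le4$ and*
$$\mathbb E\,d_j(v,c_s)=Y(p_j)\mathbf 1[v\ge p_j],\qquad \mathbb E\,d_j(v_b,c)=X(p_j)\mathbf 1[c\le p_j].$$

*Proof.* Put $p_0=-\infty$ and $p_{h+1}=\infty$, and define
$$f_j(v)=\frac{X(p_j)\,\mathbf 1[p_j\le v<p_{j+1}]}{X(p_j)-X(p_{j+1})},\qquad g_j(c)=\frac{Y(p_j)\,\mathbf 1[p_{j-1}<c\le p_j]}{Y(p_j)-Y(p_{j-1})}.$$
Both take values in $[0,2]$, and $\mathbb E[f_j(v_b)\mid v_b\ge p_j]=\mathbb E[g_j(c_s)\mid c_s\le p_j]=1$. Set
$$d_j(v,c)=\mathbf 1[c\le p_j\le v]\,\bigl(1-(1-f_j(v))(1-g_j(c))\bigr).$$
This function has the required expectations and takes values in $[0,2]$. It vanishes unless $f_j(v)>0$ or $g_j(c)>0$, and each of these holds for at most one $j$. ∎

**Plans.** A *plan* is a vector $z=(z_{e,p})$ such that, for each edge $e$, the vector $(4z_{e,p})_p$ is a convex combination of indicator vectors of ladders, and
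$$\sum_{e\ni b}\sum_pm_ez_{e,p}Y(p)\le\frac{\gamma_b}8\quad(b\in B),\qquad \sum_{e\ni s}\sum_pm_ez_{e,p}X(p)\le\frac{\gamma_s}8\quad(s\in S).\tag{1}$$
Ladders are paths in an acyclic graph on the prices. Hence plans are described by a polynomial-size linear program with one unit flow per edge of $G$.

> **Algorithm 1: the ladder mechanism.**
>
> **Input:** a plan $z$ and reported values.
>
> 1. Independently for each edge $e=(b,s)$, draw a ladder that contains each $p$ with probability $4z_{e,p}$. Make at most one proposal on $e$: with probability $d_j(v_b,c_s)/4$, propose $m_e$ units at unit price $p_j$.
> 2. Fix an order of the edges by non-increasing $m_e$. Say that $e$ *fits* if, at each endpoint $i$, the proposals on earlier edges total at most $\gamma_i-m_e$.
> 3. Let $\phi_e=\Pr[e\text{ fits}\mid v_b,c_s]$, computed with the other values drawn from their distributions. If $e$ fits, execute its proposal with probability $1/(2\phi_e)$.

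**Lemma 4.4.** *Algorithm 1 is well defined and strongly admissible, outputs valid assignments, and runs in polynomial time. The probability that it executes price $p$ on edge $e$ is*
$$\tfrac12z_{e,p}Y(p)\mathbf 1[v_b\ge p]\ \text{ given }v_b,\qquad \tfrac12z_{e,p}X(p)\mathbf 1[c_s\le p]\ \text{ given }c_s.\tag{2}$$

*Proof.* By Lemma 4.3, the proposal probabilities are twice those in (2). By (1), Lemma 3.1 applies to the proposed quantities with $\theta_i=\gamma_i/2$.

A light edge fits. At an endpoint with no earlier proposal, this is because $m_e\le\gamma_i$. Otherwise $m_e$ is at most the earlier load, which is less than $\gamma_i/2$. Hence $\phi_e\ge1/2$. Given $(v_b,c_s)$, whether $e$ fits is independent of its own draw. Each proposal is therefore executed with conditional probability exactly $1/2$, which gives (2).

Capacities are respected because the last executed edge at each agent fits. Every executed price lies between the two reported values. So the assignment is valid and truthful utilities are nonnegative. A buyer with value $v$ who reports $v'$ has expected utility
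$$\tfrac12\sum_{e\ni b}\sum_pm_ez_{e,p}Y(p)\,\mathbf 1[v'\ge p]\,(v-p).$$
The report $v'=v$ maximizes every term. The argument for sellers is symmetric.

Finally, given $(v_b,c_s)$, the proposals on the other edges at $b$ and $s$ are mutually independent. So $\phi_e$ can be computed by convolution in polynomial time. ∎

By (2), the expected volume and welfare of Algorithm 1 equal half of
$$\sum_e\sum_pm_ez_{e,p}\,w_e(p),\tag{3}$$
where $w_e(p)=X(p)Y(p)$ for volume, and $w_e(p)=Y(p)\,\mathbb E(v_b-p)^++X(p)\,\mathbb E(p-c_s)^+$ for welfare.

**Lemma 4.5.** *The maximum $Z$ of (3) over all plans is at least $\mathrm{Vol}(B)/32$ for volume, and at least $\mathrm{Wel}/8$ for welfare.*

*Proof.* Dualizing (1) gives multipliers $\lambda_i\ge0$ such that
$$Z=\frac18\sum_i\gamma_i\lambda_i+\frac14\sum_em_e\Phi_e,\qquad \Phi_e=\max_{\text{ladders }P}\ \sum_{p\in P}\bigl(w_e(p)-\lambda_bY(p)-\lambda_sX(p)\bigr).$$

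*Volume.* Call a buyer *rare* if $X(v_b)<4\lambda_b$, and a seller rare if $Y(c_s)<4\lambda_s$. Agent $i$ is rare with probability at most $4\lambda_i$.

Let $I_e=\{p:X(p)\ge4\lambda_b,\ Y(p)\ge4\lambda_s\}$. On $I_e$, each summand of $\Phi_e$ is at least $X(p)Y(p)/2$. If $v_b\ge c_s$ and neither endpoint is rare, then $v_b\in I_e$. By Lemma 4.2(a), this event has probability at most $6\Phi_e$.

A valid assignment has at most $\gamma_i$ pairs at agent $i$ and at most $m_e$ pairs on edge $e$. Therefore
$$\mathrm{Vol}(B)\le4\sum_i\gamma_i\lambda_i+6\sum_em_e\Phi_e\le32Z.$$

*Welfare.* Choose thresholds with $\mathbb E(v_b-\tau_b)^+=\lambda_b$ and $\mathbb E(\tau_s-c_s)^+=\lambda_s$. Then
$$v_b-c_s\le(v_b-\tau_b)^++(\tau_s-c_s)^++\bigl(\min(v_b,\tau_b)-\max(c_s,\tau_s)\bigr)^+.$$
The last term vanishes if $\tau_s\ge\tau_b$. Otherwise its expectation is $\int_{\tau_s}^{\tau_b}X(\pi)Y(\pi)\,d\pi$. For $p\in[\tau_s,\tau_b]$, the summand of $\Phi_e$ equals
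$$Y(p)\int_p^{\tau_b}X(\pi)\,d\pi+X(p)\int_{\tau_s}^pY(\pi)\,d\pi=\int_{\tau_s}^{\tau_b}X(\max(p,\pi))\,Y(\min(p,\pi))\,d\pi.$$
Lemma 4.2(b), applied to the prices in this interval, bounds the expectation of the last term by $2\Phi_e$. Hence $\mathrm{Wel}\le\sum_i\gamma_i\lambda_i+2\sum_em_e\Phi_e=8Z$. ∎

*Proof of Theorem 4.1.* Maximize (3) and run Algorithm 1. For part (a), first delete the buyers outside $T$. Lemmas 4.4 and 4.5 give the claims. ∎

### 4.3 Multi-Crop Portfolios

**Theorem 4.6.** *In the monotone setting, for every $T\subseteq B$, some strongly admissible mechanism delivers expected volume $\Omega(\mathrm{Vol}(T)/(1+\log k))$ to $T$.*

**Proof idea.** We split the efficient trades into $O(1+\log k)$ classes by size. Trades that are large for both agents are treated as indivisible blocks, using Theorem 4.1. For trades that are small for one agent, a single personal price for that agent suffices. The proof is in Section A.

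**Theorem 4.7.** *In the tied setting, for every $T\subseteq B$, some admissible mechanism delivers expected volume at least $\mathrm{Vol}(T)/12$ to $T$.*

**Proof idea.** We show that an operator who earns a bonus $\varepsilon$ per traded unit can make a profit of $\varepsilon\,\mathrm{Vol}(T)/12$, for every $\varepsilon>0$. Duality turns this into a volume bound. The proof is in Section B.

These two theorems are existence results, and their assignments need not satisfy condition (i) unit by unit.

## 5 Resource matching with fairness

Let $\kappa$ be the factor from Theorem 4.1(a), 4.6 or 4.7, according to the setting. The mechanisms in Section 5.1 have the admissibility and validity properties stated in the corresponding theorem.

### 5.1 Guarantees for All Groups of Buyers

A *full-information rule* maps each type profile to a random valid assignment. A vector $\rho\in\mathbb R_{\ge0}^B$ is *attainable* if some such rule gives each buyer $b$ at least $\rho_b$ units in expectation. Write $\rho(L)=\sum_{b\in L}\rho_b$.

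**Theorem 5.1.** *Let $\rho$ be attainable, and let $a_1\ge a_2\ge\dots\ge0$ satisfy $\sum_ja_j\le1$. There is one mechanism under which, for every $j$, every group $L\subseteq B$ with $\rho(L)\ge2^{1-j}\rho(B)$ receives at least $a_j\rho(L)/(8\kappa)$ units in expectation.*

*Proof.* A valid assignment restricted to a set $T$ of buyers remains valid, after moving each seller's units to a prefix where required. So $\mathrm{Vol}(T)\ge\rho(T)$. For each $T$, Section 4 gives a mechanism whose vector $y$ of expected volumes has $\kappa y(T)\ge\rho(T)$. Let $\mathcal Y$ be the convex hull of these vectors and $0$. Each point of $\mathcal Y$ is achieved by a lottery.

We claim that for every $T$ with $\rho(T)>0$, some $y\in\mathcal Y$ satisfies
$$\sum_{b\in T}\min(\kappa y_b,\rho_b)\ge(1-1/\mathrm e)\,\rho(T).\tag{4}$$
By the minimax theorem, it suffices to fix $w\in[0,1]^T$ and find $y$ for which $\sum_{b\in T}(w_b\kappa y_b+(1-w_b)\rho_b)$ is this large. Define
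$$F(\omega)=\rho(\{b\in T:w_b\ge\omega\})/\rho(T),\qquad M=\max_{\omega\in[0,1]}\omega F(\omega).$$
The vector $y$ for the maximizing level set has $\sum_bw_b\kappa y_b\ge M\rho(T)$. Since $F(\omega)\le\min(1,M/\omega)$,
$$\sum_{b\in T}w_b\rho_b=\rho(T)\int_0^1F(\omega)\,d\omega\le\rho(T)\bigl(M+M\ln(1/M)\bigr).$$
The total is at least $(1-M\ln(1/M))\rho(T)\ge(1-1/\mathrm e)\rho(T)$, as claimed.

Let $T'=\{b\in T:\kappa y_b<\rho_b/4\}$. By (4), $\frac34\rho(T')\le\rho(T)/\mathrm e$, so $\rho(T')\le\rho(T)/2$.

Start with $T_0=B$. Apply this step to $T_{j-1}$ to obtain $y^{(j)}$ and $T_j$, taking $y^{(j)}=0$ and $T_j=\varnothing$ if $\rho(T_{j-1})=0$. Use the mechanism with vector $\sum_ja_jy^{(j)}\in\mathcal Y$. Every buyer $b\notin T_j$ receives at least $a_j\rho_b/(4\kappa)$. If $\rho(L)\ge2^{1-j}\rho(B)$, then $\rho(T_j)\le2^{-j}\rho(B)\le\rho(L)/2$. Summing over $L\setminus T_j$ completes the proof. ∎

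We can now treat the private-value versions of the quota problem and the minimum-satisfaction objective of [1]. A buyer's *satisfaction* is the fraction of its $\gamma_b$ units that it receives.

**Corollary 5.2.** *Let $J=1+\lceil\log_2N\rceil$.*

*(a) Suppose a full-information rule meets positive integer quotas $r(L)$, $L\in\mathcal L$, in expectation. Then some mechanism gives each $L\in\mathcal L$ at least $r(L)/(8\kappa J)$ units in expectation.*

*(b) Suppose a full-information rule gives every buyer expected satisfaction at least $\sigma$. Then some mechanism gives every buyer expected satisfaction at least $\sigma/(8\kappa J)$.*

*(c) In the linear setting, half of either guarantee can be obtained together with expected welfare at least $\mathrm{Wel}/32$. The running time is polynomial in $N$, $|\mathcal L|$ and the size of the distributions.*

*Proof.* Take $a_j=1/J$ for $j\le J$, and $a_j=0$ afterwards. Theorem 5.1 then covers every group with $\rho(L)\ge\rho(B)/N$. For (a), let $\rho$ be the rule's vector of expected volumes, so that $\rho(L)\ge r(L)\ge1$ and $\rho(B)\le N$. For (b), let $\rho_b=\sigma\gamma_b$.

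For (c), plans form a convex set and the expected volumes are linear in the plan. So every point of $\mathcal Y$ comes from a plan. Use linear programming to maximize the smallest fraction of a quota that is met, or the smallest satisfaction. Average this plan with the plan of Theorem 4.1(b), and run Algorithm 1. ∎

### 5.2 The Logarithmic Loss Is Necessary

The following market has one unit per agent, so it belongs to all three settings.

**Theorem 5.3.** *For every integer $H\ge2$, there is a market with complete compatibility, $N\le6H2^H$, and a partition of the buyers into groups $L_1,\dots,L_H$ such that:*

*(a) with probability at least $1-2\mathrm e^{-H}$, a valid assignment satisfies every buyer;*

*(b) under every admissible mechanism, the groups' average expected satisfactions $\alpha_j$ satisfy $\sum_j\alpha_j\le8$.*

*Proof.* We use an equal-revenue construction. There are $4H2^H$ sellers. Each has a value in $\{c_0,\dots,c_H\}$, where $c_j=1-2^{-j}$ and $\Pr[c\le c_j]=2^{j-H}$. Group $L_j$ has $H2^j$ buyers, each with the known value $1-2^{-j-1}$.

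(a) The number of sellers with value at most $c_j$ has mean $4H2^j$. By the Chernoff bound, it is below $2H2^j$ with probability at most $\exp(-H2^{j-1})$. These probabilities sum over $j\ge1$ to at most $2\mathrm e^{-H}$. The groups $L_1,\dots,L_j$ together need fewer than $2H2^j$ units. So outside these events, we can serve the groups in order from the cheapest sellers.

(b) Fix a seller. Let $x_j$ and $U_j$ be its probability of selling and its expected utility at value $c_j$. Admissibility gives $U_H\ge0$ and $U_{j-1}\ge U_j+2^{-j}x_j$. Hence its expected utility is at least
$$\sum_{j=1}^H\Pr[c\le c_{j-1}]\,2^{-j}x_j=2^{-H-1}\sum_{j=1}^Hx_j.$$
Also,
$$\sum_{j=0}^H\Pr[c=c_j]\,(1-c_j)\,x_j=2^{-H}x_0+2^{-H-1}\sum_{j=1}^Hx_j.$$
A seller's receipt is its utility plus the value it gives up. So its expected sales exceed its expected receipt by at most $2^{-H}$. Over all sellers, the expected volume exceeds the expected receipts by at most $4H$.

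In expectation, no buyer pays more than the value it obtains. So the expected volume exceeds the expected payments by at least $\sum_j\alpha_jH2^j\cdot2^{-j-1}=\frac H2\sum_j\alpha_j$. Payments must cover receipts, which gives $\sum_j\alpha_j\le8$. ∎

Some group therefore has satisfaction at most $8/H=O(1/\log N)$. The vector $\rho\equiv1/2$ is attainable here, so the quotas $r(L_j)=|L_j|/2$ are feasible. Thus parts (a) and (b) of Corollary 5.2 are tight up to constants in the linear and tied settings.

**Corollary 5.4.** *Let $a_1\ge a_2\ge\dots\ge0$. In the linear and tied settings, the guarantee of Theorem 5.1 can be achieved by admissible mechanisms on all instances, up to a constant factor, if and only if $\sum_ja_j<\infty$.*

*Proof.* If the sum is finite, rescale and apply Theorem 5.1. Conversely, take $\rho\equiv1/2$ in Theorem 5.3. Then $\rho(L_j)\ge2^{j-H-1}\rho(B)$, so the guarantee forces $\alpha_j=\Omega(a_{H+2-j})$. Hence $\sum_{i=2}^{H+1}a_i$ is bounded independently of $H$. ∎

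For example, all groups with a $2^{-j}$ share of the full-information volume can be guaranteed an $\Omega(1/(j\log^2(j+1)))$ fraction of their water, simultaneously for all $j$. They cannot all be guaranteed $\Omega(1/j)$.

## 6 Future Work

We do not know whether the factor $\log k$ in Theorem 4.6 is needed, and we prove no welfare bound in that setting. Removing the factor would make Corollary 5.2(a) and (b) tight for all monotone value functions. Our constants are large and have not been optimized. It would also be useful to allow values that are correlated across farms.

# Technical Supplement

In both proofs we delete the buyers outside $T$ and write $\mathrm{Vol}=\mathrm{Vol}(T)$.

## A Proof of Theorem 4.6

### A.1 Personal prices

Give each buyer a fixed unit price $p_b$, and process the buyers by non-increasing price. Each buyer visits its compatible sellers in a fixed order. A pair trades units at price $p_b$ as long as both have units left, the buyer's next reported value is at least $p_b$, and the seller's is at most $p_b$.

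**Lemma A.1.** *This mechanism is strongly admissible in the monotone setting. So is its mirror image, in which sellers have personal prices and are processed by non-decreasing price.*

*Proof.* Only incentives need checking. Fix the other agents' reports. A buyer faces a fixed price and a supply that does not depend on its report, so truthful reporting is optimal.

For a seller $s$, consider the *reference run* in which $s$ has unlimited capacity and accepts every offer. Let $\pi_1\ge\pi_2\ge\cdots$ be the prices of its sales in that run. We claim that under any report of $s$, after each visit, every buyer's unmet demand and every other seller's sales are at least as large as in the reference run.

A visit to $s$ preserves the claim, because it leaves the visiting buyer no unmet demand in the reference run. At a visit to another seller, let $C$ be the total number of units that this seller is willing to sell at the current price. Let $a$ be its past sales and $d$ the buyer's unmet demand. The visit replaces $(a,d)$ by
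$$\bigl(\max(a,\min(a+d,C)),\ (d-(C-a)^+)^+\bigr).$$
Both coordinates are non-decreasing in $a$ and $d$, so the claim follows by induction.

The sales of $s$ to the first $j$ buyers equal their total demand, minus their unmet demand, minus their purchases from other sellers. This is at most its value in the reference run. Hence, under any report, the $\ell$th sale of $s$ has price at most $\pi_\ell$, and its utility is at most $\max_q\sum_{\ell\le q}(\pi_\ell-c_s(\ell))$. A truthful seller follows the reference run until its first refusal and sells nothing afterwards, so it attains this maximum. The mirror image is symmetric. ∎

### A.2 Splitting the efficient trades

For each profile, choose integer edge flows $x_e\ge0$, with totals $q_i=\sum_{e\ni i}x_e\le\gamma_i$, to maximize
$$\sum_b\sum_{\ell\le q_b}v_b(\ell)-\sum_s\sum_{\ell\le q_s}c_s(\ell).$$
Break ties toward larger volume, and let $V=\mathbb E\sum_ex_e$.

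If $x_e>0$, then $v_b(q_b)\ge c_s(q_s)$, since otherwise removing a unit would increase the objective. Every pair of a valid assignment uses one of the first $q_i$ units of one of its two agents, since otherwise a unit could be added on that edge. Therefore $V\ge\mathrm{Vol}/2$.

Let $Q_i=\mathbb E[q_i\mid t_i]$, and let $h_i$ be the largest power of two not exceeding $\max(1,Q_i/8)$. Then $Q_i<16h_i$, and $h_i\le Q_i/8$ whenever $h_i>1$. Also $\sum_i\mathbb EQ_i=2V$.

Discard the flow on $e$ if $q_i<h_i$ at an endpoint $i$. This loses at most $\sum_i\mathbb EQ_i/8=V/4$ in expectation. Every remaining edge with positive flow satisfies
$$v_b(\max(x_e,h_b))\ge c_s(\max(x_e,h_s)).\tag{5}$$
Call such an edge *large* if $x_e\ge\max(h_b,h_s)$. Otherwise *anchor* it at one endpoint $i$ with $x_e<h_i$.

Next, if the expected flow anchored at $i$, given $t_i$, is less than $h_i$, discard that flow. Anchoring at $i$ requires $h_i>1$, so this loses at most another $V/4$.

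For each power of two $m\le k$, form three classes:

- large edges with $m\le x_e<2m$;
- edges anchored at a buyer with $h_b=m$;
- edges anchored at a seller with $h_s=m$.

Some class carries expected flow $U\ge V/(6(1+\log_2k))$. It remains to obtain expected volume $\Omega(U)$.

### A.3 A class of large edges

Here $h_b,h_s\le m$ on every class edge. So, given $t_i$, the expected number of class edges at $i$ is at most $16$. Let $\xi_e$ be Bernoulli with mean $\frac1{64}\Pr[e\text{ is in the class}\mid t_b,t_s]$. By Lemma 3.1 with $\theta_i=1$, the light edges with $\xi_e=1$ form a matching of expected size at least $U/(256m)$.

By (5), each edge of this matching has $v_b(m)\ge c_s(m)$, and hence $\sum_{\ell\le m}v_b(\ell)\ge\sum_{\ell\le m}c_s(\ell)$. Treat the first $m$ units of each agent with $\gamma_i\ge m$ as a single unit whose value is their sum. Theorem 4.1(a) gives a strongly admissible mechanism that trades at least $U/(2^{14}m)$ such blocks in expectation. Utilities depend only on the block values, so it is strongly admissible in the original market. Its expected volume is at least $U/2^{14}$.

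### A.4 A class of anchored edges

By symmetry, assume the anchors are buyers. Let $Z_b$ be the set of types of $b$ that carry class flow, and omit buyers for which it is empty. Each such type carries conditional expected class flow between $m$ and $16m$. Thus $\sum_b\Pr[Z_b]\ge U/(16m)$.

Let $p_b$ be a median of $v_b(m)$ conditional on $Z_b$. Let $Z_b^+$ and $Z_b^-$ be the subsets of $Z_b$ with $v_b(m)\ge p_b$ and $v_b(m)\le p_b$, respectively. Each has probability at least $\Pr[Z_b]/2$. Run the mechanism of Lemma A.1 with these prices.

For the analysis, set $\xi_e=0$ unless $t_b\in Z_b^+$ and an independent coin with success probability $1/128$ succeeds. In that case, draw $\xi_e$ from the law of the class flow on $e$, conditional on the seller having type $t_s$ and the buyer having a type in $Z_b^-$.

Given $t_b\in Z_b^+$, the expected load at $b$ lies between $m/128$ and $m/8$. Since $\Pr[Z_b^+]\le2\Pr[Z_b^-]$, the expected load at $s$ given $t_s$ is at most $2Q_s/128\le h_s/4$. Apply Lemma 3.1 with $\theta_b=m$ and $\theta_s=h_s$. The light edges carry expected load at least
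$$\frac12\sum_b\Pr[Z_b^+]\,\frac m{128}\ge\frac U{2^{13}}.$$

If $\xi_e>0$, then $\xi_e<m$ and, by (5), $v_b(m)\ge p_b\ge c_s(\max(\xi_e,h_s))$. So when this pair stops trading, some endpoint $i$ has traded at least $\max(\xi_e,\theta_i)$ units in total. Charge each light edge with positive load to such an endpoint.

If $e$ is charged to $i$, the entire load at $i$ is less than $\xi_e+\theta_i$, which is at most twice the quantity that $i$ trades. Summing over agents, the load on light edges is at most four times the mechanism's volume. The expected volume is therefore at least $U/2^{15}$. ∎

## B Proof of Theorem 4.7

**Duality.** For $\varepsilon>0$, let $D(\varepsilon)$ be the maximum of expected net revenue plus $\varepsilon$ times expected volume, over BIC mechanisms in which every type has nonnegative expected utility. Dualize the budget constraint in the linear program that maximizes volume. A positive multiplier $1/\varepsilon$ gives the value $D(\varepsilon)/\varepsilon$. The multiplier $0$ gives at least $\mathrm{Vol}$, since a fixed maximum matching of compatible units can be subsidized. It therefore suffices to show that $D(\varepsilon)\ge\varepsilon\,\mathrm{Vol}/12$ for all $\varepsilon>0$.

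Let $u_i(t)$ be the vector of unit values of type $t$, negated for sellers. Let $f_i$ be the distribution of $i$'s type, viewed as a row vector. In the program for $D(\varepsilon)$, take optimal multipliers $\lambda_i(t,t')\ge0$ for the constraint that type $t$ does not prefer to report $t'$, and $\mu_i(t)\ge0$ for its participation constraint. Payments are free variables, so
$$f_i(t)+\sum_{t'}\lambda_i(t',t)=\mu_i(t)+\sum_{t'}\lambda_i(t,t').\tag{6}$$

Following [7], let $A_i$ be the matrix with off-diagonal entries $A_i(t,t')=\lambda_i(t',t)/f_i(t)$ and zero row sums. It generates a Markov chain. By (6), $f_iA_i\le f_i$, and hence $f_i\mathrm e^{\omega A_i}\le\mathrm e^\omega f_i$ for all $\omega\ge0$.

Put $\tilde u_i=(I-A_i)u_i$. Collecting terms in the Lagrangian gives $D(\varepsilon)=\mathbb E\,\widetilde W(t)$. Here $\widetilde W(t)$ is the maximum weight of a matching of compatible units, where a pair weighs $\varepsilon$ plus its two entries of $\tilde u$.

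The same multipliers can be applied to any other valuation $u_i'$ on the same type space. Suppose that a mechanism satisfies agent $i$'s incentive and participation constraints under $u_i'$, with allocation vector $x_i$ and payment $\pi_i$. Summing those constraints with these multipliers and using (6) gives
$$\mathbb E\,\pi_i\le\mathbb E\bigl[((I-A_i)u_i')(t_i)\cdot x_i\bigr].\tag{7}$$

**Splitting the values.** Define the stochastic matrices
$$K_i^+=\mathrm e^{(\ln2)A_i},\qquad K_i^-=2\int_0^{\ln2}\mathrm e^{-\omega}\mathrm e^{\omega A_i}\,d\omega.$$
They satisfy $f_iK_i^+\le2f_i$ and $f_iK_i^-\le(2\ln2)f_i$. Put $u_i^+=K_i^+u_i$ and $u_i^-=2u_i-u_i^+$. Commutation and direct integration give
$$K_i^+\tilde u_i=(I-A_i)u_i^+,\qquad K_i^-\tilde u_i=u_i^-.\tag{8}$$

Weight the compatible pairs of units in two ways: by $u_b^++u_s^-$, and by $u_b^-+u_s^+$. The two weights of a pair sum to twice its welfare. So every pair of a valid assignment is nonnegative under at least one weighting. For one of the weightings, the nonnegative pairs therefore contain a matching of expected size at least $\mathrm{Vol}/2$. Assume it is the first; the other case is symmetric.

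Let $x(t)$ be a maximum-weight matching for this weighting, with ties broken toward larger size. It is a maximal matching among the nonnegative pairs, so $\mathbb E|x|\ge\mathrm{Vol}/4$. Let $W$ be its weight, and let $W_{-b}$ be the maximum weight without buyer $b$.

The Vickrey–Clarke–Groves payments $\pi_b=u_b^+\cdot x_b-(W-W_{-b})$ satisfy the buyers' incentive and participation constraints under $u^+$. Each difference $W-W_{-b}$ is at most the weight of $b$'s pairs in $x$. Hence
$$\sum_b\pi_b+\sum_su_s^-\cdot x_s=W-\sum_b(W-W_{-b})\ge0.$$

Given $t$, draw $\hat t_b\sim K_b^+(t_b,\cdot)$ and $\hat t_s\sim K_s^-(t_s,\cdot)$ independently. Evaluate the matching $x(t)$ at the profile $\hat t$. By (8), (7) and the last display,
$$\mathbb E\,\widetilde W(\hat t)\ge\mathbb E\Bigl[\sum_b((I-A_b)u_b^+)\cdot x_b+\sum_su_s^-\cdot x_s+\varepsilon|x|\Bigr]\ge\frac{\varepsilon\,\mathrm{Vol}}4.$$

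**Returning to the prior.** The coordinates of $\hat t$ are independent, with laws bounded by $2f_b$ and $(2\ln2)f_s$. Keep each buyer's coordinate with probability $1/2$ and each seller's with probability $1/(2\ln2)$, independently. The other coordinates can be redrawn so that the resulting profile has the prior distribution.

Every pair in an optimal matching for $\widetilde W(\hat t)$ has nonnegative weight, and both of its agents are kept with probability $1/(4\ln2)$. The kept pairs form a matching with unchanged weights at the new profile. Therefore
$$D(\varepsilon)\ge\frac{\mathbb E\,\widetilde W(\hat t)}{4\ln2}\ge\frac{\varepsilon\,\mathrm{Vol}}{16\ln2}\ge\frac{\varepsilon\,\mathrm{Vol}}{12}.\qquad∎$$
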